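\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ubce}{\mathrm{UBCE}}
\newcommand{\calR}{\mathcal R}
\newcommand{\calQ}{\mathcal Q}

\begin{document}

\title[Block Jacobi methods with suitably ordered eigenvectors]{Convergence of the complex block Jacobi methods with suitably ordered eigenvectors under all cyclic pivot strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A step of the block Jacobi method for Hermitian matrices leaves open the order of the eigenvectors of the pivot submatrix. The paper shows that, in exact arithmetic, a suitable choice of this order makes the method globally convergent under every cyclic pivot strategy, for any core algorithm and any multiplicities of the eigenvalues. Two rules are given. The first changes one pivot in the QR factorization that is normally used to bound the cosines, and it keeps them bounded, by a smaller constant. It also applies to the block $J$-Jacobi method for positive definite matrices. The second rule gives up the cosine bound. It reduces the off-norm by a factor $\tau$ within $\lceil 12m\ln(n/\tau^2)\rceil$ sweeps, where $n$ is the order of the matrix and $m$ is the number of diagonal blocks. The linear dependence on $m$ is unavoidable in estimates that hold for arbitrary block Jacobi annihilators.
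\end{abstract}

\maketitle

\section{Introduction}

The Jacobi method diagonalizes a Hermitian matrix by a sequence of plane rotations. It is valued for its parallelism and its high relative accuracy~\cite{DeVe92}. Its convergence theory depends on the order in which the pivots are visited. Global convergence was proved for the serial strategies in~\cite{FoHe60}, for wider classes in~\cite{Han63,Naz75,ShSc89}, and for all cyclic strategies on real matrices of order four in~\cite{BeHa4}. For arbitrary orderings the diagonal is known to converge~\cite{Masc95}. The classical ways to make the off-diagonal part vanish under any cyclic strategy weaken the step. One either restricts the angle, so that the pivot is not always annihilated~\cite{Hen58,BrPo75}, or skips the pivots below a threshold~\cite{Par98}. Polynomial bounds on the number of steps are available when the pivots are chosen greedily or at random~\cite{YamLaKu14,DeSh25}.

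A block method diagonalizes a larger pivot submatrix at each step, and it has to distribute the computed eigenvectors between two blocks. Drma\v{c}~\cite{Drmac07} did this by a QR factorization with column pivoting. He obtained transformations with uniformly bounded cosines (UBC) and proved convergence under the serial strategies. Hari and Begovi\'{c} Kova\v{c} extended the result to the generalized serial strategies, for real matrices in~\cite{HaBe17} and for complex matrices in~\cite{BeHa24}. The de Rijk strategy is treated in~\cite{Hari25}. The work closest to ours is~\cite{BeHa24}, where the general cyclic strategy is named as an open problem. Its main result, Theorem~4.4, also needs assumptions on the core algorithm and on the multiple eigenvalues in order to conclude that the iterates have a limit.

Here we remove the restrictions on the cyclic strategy, the core algorithm and the spectrum. In return we prescribe how the eigenvectors are ordered. Some prescription is necessary, because the UBC condition alone does not imply convergence under all cyclic strategies (Example~\ref{ex:stall}). No pivot is skipped, and every pivot submatrix is fully diagonalized. Our first rule changes only the first pivot of the QR factorization. It yields UBC transformations, so it stays within the class of methods studied in~\cite{BeHa24}, and it reduces the off-norm by a fixed factor in every sweep (Theorem~\ref{tm:guided}). That factor is exponentially close to one. Our second rule, whose transformations need not be UBC, gives
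\[
\off^2(A')\leq n\,e^{-t/(12m)}\off^2(A)
\]
for the matrix $A'$ obtained after $t$ sweeps (Theorem~\ref{tm:poly}). Here $n$ is the order of $A$ and $m$ is the number of diagonal blocks. We know of no earlier polynomial bound for a Jacobi method that follows an arbitrary prescribed cyclic strategy and annihilates every pivot.

The paper has eight sections. Section~\ref{sec:method} describes the method, and Section~\ref{sec:guided} deals with the first rule. In Section~\ref{sec:ann} we determine exactly what reordering can guarantee for a product of block Jacobi annihilators. This leads to the second rule in Section~\ref{sec:poly}. Sections~\ref{sec:normal} and~\ref{sec:J} contain applications to a class of normal matrices and to the $J$-Jacobi method. Some open problems are listed at the end.

\section{The complex block Jacobi method}\label{sec:method}

Let $\pi=(n_1,\ldots,n_m)$, $m\geq2$, be a partition of $n$, and let $A=(A_{pq})\in\mathbb C^{n\times n}$ be a Hermitian matrix with diagonal blocks of orders $n_1,\ldots,n_m$. Set
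\[
M=\frac{m(m-1)}2,\qquad b=\max_{i\neq j}(n_i+n_j).
\]
The \emph{block Jacobi method} is the process
\[
A^{(k+1)}=(U^{(k)})^*A^{(k)}U^{(k)},\quad k\geq0,\qquad A^{(0)}=A.
\]
Step $k$ has a \emph{pivot pair} $(i,j)$, $i\neq j$, which we regard as unordered. The unitary matrix $U^{(k)}$ agrees with the identity outside its \emph{pivot submatrix} $\widehat U$. Omitting $k$, we require
\begin{equation}\label{step}
\widehat U^*\widehat A\widehat U=\begin{bmatrix}\Lambda_{ii}&0\\0&\Lambda_{jj}\end{bmatrix},\qquad
\widehat A=\begin{bmatrix}A_{ii}&A_{ij}\\A_{ji}&A_{jj}\end{bmatrix},\quad
\widehat U=\begin{bmatrix}U_{ii}&U_{ij}\\U_{ji}&U_{jj}\end{bmatrix},
\end{equation}
with $\Lambda_{ii}$ and $\Lambda_{jj}$ diagonal. The \emph{core algorithm} returns some unitary eigenvector matrix $V$ of $\widehat A$, about which we assume nothing else. Our rules set $\widehat U=VP$ with a permutation matrix $P$. The step is \emph{sorted} if each of $\Lambda_{ii}$, $\Lambda_{jj}$ has a nonincreasing diagonal.

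We assume that the diagonal blocks of $A$ have been diagonalized beforehand. They then stay diagonal, and the \emph{off-norm} $\off(X)=\|X-\diag(X)\|_F$ satisfies
\begin{equation}\label{drop}
\off^2(A^{(k+1)})=\off^2(A^{(k)})-2\|A^{(k)}_{ij}\|_F^2,
\end{equation}
whatever $P$ is. A \emph{cyclic} strategy repeats a fixed ordering of the $M$ pivot pairs, and one pass through the ordering is a \emph{sweep}. If the matrix is diagonal at the start of a sweep, we take all later transformations to be the identity. The method is \emph{globally convergent} if $A^{(k)}$ tends to a diagonal matrix for every $A$.

By the CS decomposition, $\sigma_{\min}(U_{ii})=\sigma_{\min}(U_{jj})$. The class $\ubce_\pi(\varrho)$ of~\cite{BeHa24}, $0<\varrho\leq1$, is defined by $\sigma_{\min}(U_{ii})\geq\varrho\gamma_{ij}$, where $\gamma_{ij}\in(0,1/\sqrt2\,]$ depends only on $n_i$ and $n_j$. In particular, $\sigma_{\min}(U_{ii})\geq\gamma>0$ implies $U\in\ubce_\pi(\gamma)$. According to \cite[Theorem~4.2]{BeHa24}, for every generalized serial strategy and every $\varrho$ there are $d\geq0$ and $\mu<1$ such that $d+1$ sweeps with transformations from $\ubce_\pi(\varrho)$ multiply the off-norm by at most $\mu$.

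That statement cannot hold for all cyclic strategies. The following example is a degenerate form of the known slowly convergent examples of order four, see~\cite{Han63,BeHa4p}.

\begin{Example}\label{ex:stall}
Let $\pi=(1,1,1,1)$ and take the ordering $(1,3)$, $(2,4)$, $(1,4)$, $(2,3)$, $(1,2)$, $(3,4)$. Let $|a_{14}|=|a_{23}|=1$, and let the other entries on and above the diagonal be zero. The first two pivot submatrices vanish, so any unitary $\widehat U_1$, $\widehat U_2$ satisfy~\eqref{step}. The submatrix $X$ in rows $1,3$ and columns $2,4$ is unitary and antidiagonal. Choose $\widehat U_1$ with all entries of modulus $1/\sqrt2$. Then $\widehat U_2=X^*\widehat U_1$ has the same property, and $\widehat U_1^*X\widehat U_2=I$. The nonzero entries have moved to the positions $(1,2)$, $(3,4)$. In the same way, the next two steps move them to $(1,3)$, $(2,4)$, and the last two steps move them back to $(1,4)$, $(2,3)$. All transformations belong to $\ubce_\pi(1)$, and the off-norm never changes.
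\end{Example}

The example rotates zero pivot submatrices, so it does not contradict~\cite{BeHa4}.

\section{Convergence with UBC transformations under an arbitrary cyclic pivot strategy}\label{sec:guided}

Let $\ell=n_i+n_j$, and let $F=[f_1,\ldots,f_\ell]$ consist of the $n_i$ rows of $V$ that belong to block $i$. The procedure from~\cite{Drmac07} computes the QR factorization of $F$ with column pivoting and assigns the $n_i$ selected eigenvectors to block $i$. Its first pivot maximizes $\|f_l\|_2$. We change this one choice in order to protect a large block of the matrix until its turn comes.

\begin{Definition}\label{def:guided}
\emph{Guided pivoting} is the following rule. At the start of each sweep choose an off-diagonal block $A_{pq}$ of the largest Frobenius norm. A step of this sweep is \emph{guided} if it precedes the step $(p,q)$ and its pivot pair contains $p$ or $q$. In such a step name the indices so that $i=p$, interchanging $p$ and $q$ if needed, and let $y_1,\ldots,y_\ell$ be the rows of
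\[
Y=V^*\begin{bmatrix}A^{(k)}_{iq}\\A^{(k)}_{jq}\end{bmatrix}.
\]
The first pivot of the QR factorization of $F$ is a column that maximizes $\|f_l\|_2\|y_l\|_2$, provided that this maximum is positive. All other pivots, in all steps, are chosen in the usual way. The $n_i$ selected eigenvectors go to block $i$ and the others to block $j$. Within each block they are arranged so that the step is sorted.
\end{Definition}

Up to the order of its rows, $Y$ is a part of the next iterate. Thus the only new quantities to compute are $\ell$ row norms.

\begin{Theorem}\label{tm:guided}
Let the block Jacobi method with guided pivoting be applied to a Hermitian matrix $A$ under any cyclic strategy. Set $\beta=b^{-2(m-2)}$ and $\gamma=2^{-b/2}\beta/m$. Then the following assertions hold.
\begin{itemize}
\item[(i)] $\off^2(A^{((t+1)M)})\leq(1-\beta^2/M)\off^2(A^{(tM)})$ for all $t\geq0$.
\item[(ii)] Every transformation satisfies $\sigma_{\min}(U_{ii})\geq\gamma$, so it belongs to $\ubce_\pi(\gamma)$.
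\item[(iii)] The sequence $(A^{(k)})$ converges to a diagonal matrix of the eigenvalues of $A$.
\end{itemize}
\end{Theorem}

The proof needs two lemmas. The first adapts the binomial bound from \cite[Lemma~3.3]{Hari21} to a prescribed first pivot. The second is a form of Kahan's residual bound for nonorthogonal bases, see~\cite{Par98}.

\begin{Lemma}\label{lm:qr}
Let $F\in\mathbb C^{n_i\times\ell}$ have orthonormal rows. Take $f_l\neq0$ as the first pivot of its QR factorization and choose the later pivots in the usual way. Then the square matrix $F_S$ of the selected columns satisfies
\[
\sigma_{\min}(F_S)\geq\|f_l\|_2\binom{\ell-1}{n_i-1}^{-1/2}\geq2^{-\ell/2}\|f_l\|_2 .
\]
If $f_l$ is a longest column, then $\sigma_{\min}(F_S)\geq2^{-\ell/2}$.
\end{Lemma}

\begin{proof}
After $s$ elimination steps, the last $n_i-s$ rows are orthonormal and vanish in the $s$ selected columns. So the next diagonal entry of the triangular factor, under the usual pivoting, has squared modulus at least $(n_i-s)/(\ell-s)$. The product of these numbers over $1\leq s<n_i$ is $\binom{\ell-1}{n_i-1}^{-1}$. No singular value of $F_S$ exceeds one, hence $\sigma_{\min}(F_S)\geq|\det F_S|$, and the first claim follows. A longest column has $\|f_l\|_2^2\geq n_i/\ell$, which gives the bound $\binom{\ell}{n_i}^{-1/2}\geq2^{-\ell/2}$.
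\end{proof}

\begin{Lemma}\label{lm:res}
Let $D=\diag(d_r)$ and $\Lambda=\diag(\lambda_r)$ be real matrices of order $N$ with nonincreasing diagonals, and let $Z$ be nonsingular. Then
\[
\max_l|d_l-\lambda_l|\leq\frac{\|DZ-Z\Lambda\|_F}{\sigma_{\min}(Z)}.
\]
\end{Lemma}

\begin{proof}
Suppose that $d_l>\lambda_l$, and let $G$ be the submatrix of $Z$ in the rows $r\leq l$ and the columns $s\geq l$. The entries of $DZ-Z\Lambda$ are $(d_r-\lambda_s)z_{rs}$, so $(d_l-\lambda_l)\|G\|_F\leq\|DZ-Z\Lambda\|_F$. There is a unit vector $x$, supported on the $N-l+1$ indices $s\geq l$, that satisfies the $N-l$ equations $(Zx)_r=0$, $r>l$. Therefore $\sigma_{\min}(Z)\leq\|Zx\|_2\leq\|G\|_F$. If $d_l<\lambda_l$, apply the same argument to $\Lambda Z^*-Z^*D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:guided}]
Consider a sweep that starts with off-norm $\varepsilon>0$. At its start, $\|A_{pq}\|_F\geq\varepsilon/\sqrt{2M}$.

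(i) In a guided step we have $A^{(k)}_{pq}=FY=\sum_lf_ly_l$, so the first pivot satisfies
\begin{equation}\label{first}
\|f_l\|_2\|y_l\|_2\geq\|A^{(k)}_{pq}\|_F/b.
\end{equation}
Since $\|f_l\|_2\leq1$ and $y_l$ becomes a row of $A_{pq}^{(k+1)}$, we obtain $\|A^{(k+1)}_{pq}\|_F\geq\|A^{(k)}_{pq}\|_F/b$. There are at most $2(m-2)$ guided steps, and the other steps before $(p,q)$ do not change this block. Hence it has norm at least $\beta\varepsilon/\sqrt{2M}$ when it is annihilated. Now use~\eqref{drop}.

(ii) By the same count, the right-hand side of~\eqref{first} is at least $\beta\varepsilon/\sqrt{2M}$ in every guided step. Since $\|y_l\|_2\leq\varepsilon$, we get $\|f_l\|_2\geq\beta/m$. Lemma~\ref{lm:qr} gives the assertion, both for the guided steps and for the others. Sorting within the blocks does not change the singular values of $U_{ii}$.

(iii) After the first sweep every diagonal block has a nonincreasing diagonal. Relation~\eqref{step} implies
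\begin{equation}\label{sylv}
A_{ii}U_{ii}-U_{ii}\Lambda_{ii}=-A_{ij}U_{ji},
\end{equation}
and the same holds with $i$ and $j$ interchanged. By (ii) and Lemma~\ref{lm:res}, step $k\geq M$ changes each diagonal entry by at most $\off(A^{(k)})/\gamma$. By (i) and~\eqref{drop}, these numbers have a finite sum. So the diagonal converges, while the off-diagonal part tends to zero.
\end{proof}

The last argument also applies in the setting of~\cite{BeHa24}. Sorting replaces the additional assumptions of \cite[Theorem~4.4]{BeHa24}. For the serial strategies, multiple eigenvalues were already handled in~\cite{Drmac07}.

\begin{Corollary}
Under a generalized serial strategy, the block Jacobi method with sorted steps and arbitrary transformations from $\ubce_\pi(\varrho)$ is globally convergent.
\end{Corollary}

\begin{proof}
The off-norms have a finite sum by \cite[Theorem~4.2]{BeHa24}. Apply Lemma~\ref{lm:res} to~\eqref{sylv} as above.
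\end{proof}

\section{Block Jacobi annihilators and averaging operators}\label{sec:ann}

Guided pivoting watches one block. To obtain a good rate we have to watch all of them, with suitable weights.

Let $\mathcal H$ be the set of Hermitian matrices of order $n$ with zero diagonal blocks. For a unitary $\widehat U$ of order $n_i+n_j$, the \emph{block Jacobi annihilator} $\calR_{ij}(\widehat U)$ maps $X\in\mathcal H$ to the matrix $U^*XU$ with its pivot submatrix replaced by zero~\cite{HeZi68,BeHa24}. A Jacobi step acts in this way on $A^{(k)}-\diag(A^{(k)})$. In an annihilator, however, $\widehat U$ need not diagonalize anything.

Let $\mathcal W$ be the space of real matrices in $\mathcal H$, with the Frobenius inner product. For $W\in\mathcal W$ and $X\in\mathcal H$ put
\[
\Phi(W,X)=\sum_{r,s=1}^nw_{rs}|x_{rs}|^2 .
\]
Suppose that each of the indices $1,\ldots,n$ has been given a \emph{color}. For a pivot pair $(i,j)$, a \emph{cell} is the set of all indices of one color in the union of the blocks $i$ and $j$. One color is enough to reduce the off-norm. Several colors will be used in Section~\ref{sec:poly} to make the diagonal converge.

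\begin{Definition}
The \emph{averaging operator} $\calQ_{ij}:\mathcal W\to\mathcal W$ sets the pivot submatrix to zero. For each cell $C$ and each index $s$ outside the blocks $i$ and $j$, it replaces the entries $w_{rs}=w_{sr}$, $r\in C$, by their arithmetic mean. The remaining entries are unchanged.
\end{Definition}

The operator $\calQ_{ij}$ is an orthogonal projector. It preserves entrywise inequalities, and it keeps the entries in $[0,1]$. The next proof uses the telescoping argument familiar from the theory of alternating projections, cf.~\cite{Hal62}.

\begin{Lemma}\label{lm:sweep}
Let $W'$ be obtained from $W\in\mathcal W$ by applying each of the $M$ averaging operators once, in any order. Then
\[
\|W'\|_F^2\leq\Big(1-\frac1{2m-3}\Big)\|W\|_F^2 .
\]
\end{Lemma}

\begin{proof}
Let $\Delta_1,\ldots,\Delta_M$ be the successive changes of the matrix. Since the operators are orthogonal projectors, $\sum_k\|\Delta_k\|_F^2=\|W\|_F^2-\|W'\|_F^2$. An entry $(r,s)$ of the block $(p,q)$ is affected only by the $2m-3$ operators whose pair contains $p$ or $q$, and it is zero just after $\calQ_{pq}$. So $-w_{rs}$ is a sum of at most $2m-3$ of the numbers $(\Delta_k)_{rs}$, and
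\[
w_{rs}^2\leq(2m-3)\sum_k(\Delta_k)_{rs}^2 .
\]
Summation over $r,s$ gives $\|W\|_F^2\leq(2m-3)(\|W\|_F^2-\|W'\|_F^2)$.
\end{proof}

Index the rows and columns of a unitary $V$ of order $n_i+n_j$ by the indices of the two pivot blocks. Let $\eta(V)$ be the Frobenius norm of the part of $V$ formed by the entries whose row and column have different colors. We call a permutation matrix $P$ of the same order \emph{admissible} if it maps each cell to itself.

\begin{Lemma}\label{lm:mean}
Let $X\in\mathcal H$, let $W'\in\mathcal W$ have entries in $[0,1]$, and let $W=\calQ_{ij}W'$. If $\mathbb E_P$ denotes the mean over all admissible $P$, then
\[
\big|\,\mathbb E_P\,\Phi(W',\calR_{ij}(VP)X)-\Phi(W,X)\big|\leq\eta(V)\|X\|_F^2 .
\]
\end{Lemma}

\begin{proof}
The pivot submatrix contributes to neither term, and the entries outside the pivot rows and columns contribute equally to both. For $s$ outside the pivot blocks, let $x_s$ be the part of column $s$ of $X$ in the pivot rows. Let $D_s$ be the diagonal matrix of the corresponding entries of $W$. The annihilator replaces $x_s$ by $P^TV^*x_s$. Under a uniformly distributed $P$, each component of $V^*x_s$ is equally likely to land on any index of its cell, so its mean weight is the corresponding entry of $D_s$. The difference to be estimated therefore equals
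\[
2\sum_sx_s^*(VD_sV^*-D_s)x_s .
\]
The diagonal of $D_s$ is constant on each cell and lies in $[0,1]$. Hence
\[
\|VD_sV^*-D_s\|_2\leq\|VD_s-D_sV\|_F\leq\eta(V).
\]
Finally, $2\sum_s\|x_s\|_2^2\leq\|X\|_F^2$.
\end{proof}

Consider $t$ sweeps, that is, $T=tM$ steps with the pivot pairs $(i_k,j_k)$. Let $W_T\in\mathcal W$ have all entries outside the diagonal blocks equal to one, and define the \emph{weights} backwards,
\begin{equation}\label{weights}
W_k=\calQ_{i_kj_k}W_{k+1},\qquad k=T-1,\ldots,0.
\end{equation}
No entry of $W_0$ exceeds $\|W_0\|_F$, and $\|W_T\|_F\leq n$. So Lemma~\ref{lm:sweep} yields, for all $X\in\mathcal H$,
\begin{equation}\label{ends}
\Phi(W_T,X)=\|X\|_F^2,\qquad \Phi(W_0,X)\leq n\,e^{-t/(4m-6)}\|X\|_F^2 .
\end{equation}

It is easy to minimize $\Phi(W_{k+1},\calR_{ij}(VP)X)$ over the admissible $P$. By induction, the entry $(r,s)$ of each weight matrix depends only on the blocks and the colors of $r$ and $s$. For a cell $C$ that meets both pivot blocks, pick $r\in C$ in block $i$ and $r'\in C$ in block $j$, and set
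\begin{equation}\label{score}
H_C=\sum_s\big((W_{k+1})_{rs}-(W_{k+1})_{r's}\big)x_sx_s^*,
\end{equation}
with $x_s$ as in the last proof. Call $v_l^*H_Cv_l$ the \emph{score} of the column $v_l$ of $V$, $l\in C$. Up to a term independent of $P$, the function to be minimized is twice the sum of the scores of the columns sent to block $i$. So in each cell the columns with the smallest scores go to block $i$. The vectors $V^*x_s$ are needed for the step anyway, and the scores take $O(nb)$ further operations.

The next theorem shows that, for annihilators, this choice is the best possible.

\begin{Theorem}\label{tm:minimax}
Take $t$ sweeps of any cyclic strategy, and define the weights with a single color. Let $X_0\in\mathcal H$ and
\[
X_{k+1}=\calR_{i_kj_k}(V_kP_k)X_k,\qquad 0\leq k<T.
\]
At each step first a unitary $V_k$ and then a permutation matrix $P_k$ is chosen, each with knowledge of all earlier choices.
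\begin{itemize}
\item[(i)] If each $P_k$ minimizes $\Phi(W_{k+1},X_{k+1})$, then, for all choices of the $V_k$,
\[
\|X_T\|_F^2\leq\Phi(W_0,X_0)\leq n\,e^{-t/(4m-6)}\|X_0\|_F^2 .
\]
\item[(ii)] The $V_k$ can be chosen so that $\|X_T\|_F^2=\Phi(W_0,X_0)$, however the $P_k$ are chosen.
\item[(iii)] For blocks of equal size, the column-cyclic strategy and $t\leq m/24$, there is $X_0\neq0$ with $\Phi(W_0,X_0)\geq\frac25\|X_0\|_F^2$.
\end{itemize}
\end{Theorem}

\begin{proof}
With one color, every permutation is admissible and $\eta(V_k)=0$. By Lemma~\ref{lm:mean}, the mean of $\Phi(W_{k+1},X_{k+1})$ over $P_k$ equals $\Phi(W_k,X_k)$.

(i) The minimum does not exceed the mean. Use this for each $k$, and then~\eqref{ends}.

(ii) Let $V_k$ be a unitary eigenvector matrix of the matrix $H_C$ from~\eqref{score}, multiplied on the right by the unitary Fourier matrix. Then $V_k^*H_CV_k$ has a constant diagonal, so all scores are equal. Thus $\Phi(W_{k+1},X_{k+1})$ does not depend on $P_k$, and it equals $\Phi(W_k,X_k)$.

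(iii) The column-cyclic ordering is $(1,2),(1,3),(2,3),\ldots,(1,m),\ldots,(m-1,m)$. The recursion~\eqref{weights} runs through it backwards. After renaming each block index $p$ as $m+1-p$, this is the row-cyclic ordering, whose $i$th row is $(i,i+1),\ldots,(i,m)$.

For $z\in\mathbb R^m$ let $W(z)\in\mathcal W$ have all entries of the block $(p,q)$ equal to $|z_p-z_q|$. If no component of $z$ lies strictly between $z_i$ and $z_j$, then $\calQ_{ij}W(z)=W(z')$, where $z'$ is obtained by replacing $z_i$ and $z_j$ by their mean. We follow this averaging through a sweep, starting from a nondecreasing $z$ whose consecutive differences are at most $g$. We claim that, before row $i$,
\[
z_i\leq z_{i+1}\leq\cdots\leq z_m\leq z_{i-1}\leq\cdots\leq z_1,
\]
that neighbors in this chain differ by at most $g$, and that $z_m=z_{i-1}$ if $i>1$. For $i=1$ the chain ends with $z_m$ and the claim holds. Assume it for $i$, and denote the values before and after row $i$ by $z$ and $z'$. Let $h_j$ be the difference of the two values averaged in the step $(i,j)$. Then
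\[
h_{i+1}=z_{i+1}-z_i,\qquad h_{j+1}=z_{j+1}-z_j+h_j/2,
\]
so $0\leq h_j\leq2g$. In each step the component $i$ moves one place up the chain, so no component lies strictly between the two averaged values. At the end of the row, $z'_{j+1}-z'_j=h_{j+1}/2\leq g$ for $i<j<m$, and $z'_i=z'_m=z_m-h_m/2$. This proves the claim for $i+1$. After the sweep, $z$ is nonincreasing with consecutive differences at most $g$. The argument can be repeated with $-z$.

Start with $z_p=(p-1)g$, $g=1/(m-1)$, so that $W_T\geq W(z)$ entrywise. The mean of the components is always $1/2$. Initially $\sum_p(z_p-1/2)^2=g^2m(m^2-1)/12$, and each step lowers this sum by $h_j^2/2\leq2g^2$. After $t\leq m/24$ sweeps the sum is at least
\[
g^2m(m-1)\Big(\frac{m+1}{12}-t\Big)\geq\frac m{24}.
\]
It is also at most $\frac m4\max_{p,q}|z_p-z_q|^2$. So the final vector has $|z_p-z_q|\geq1/\sqrt6>2/5$ for some $p,q$, and it satisfies $W_0\geq W(z)$. Take $X_0$ supported in the blocks $(p,q)$ and $(q,p)$.
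\end{proof}

The passage from a random to a minimizing permutation in (i) is the method of conditional expectations~\cite{ErSe73}. By (ii) and (iii), no rule for ordering the columns can guarantee, for arbitrary annihilators, a reduction of the squared norm below the factor $2/5$ in $m/24$ column-cyclic sweeps. This is a statement about annihilators only, because the matrices $V_k$ in (ii) need not diagonalize the pivot submatrices.

\section{Convergence with a polynomial bound on the number of sweeps}\label{sec:poly}

Theorem~\ref{tm:minimax}(i) already bounds the off-norm in the block Jacobi method. However, its rule may keep moving the eigenvalues from block to block, and then the iterates have no limit. We prevent this by permuting only the eigenvectors whose eigenvalues are close.

\begin{Definition}\label{def:weighted}
Set $t_0=\lceil6(2m-3)\ln n\rceil$ and $T=t_0M$. Divide the process into \emph{stages} of $t_0$ sweeps, and denote the iterates of a stage by $A_0,\ldots,A_T$. The \emph{weighted rule} proceeds as follows.
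\begin{itemize}
\item[(a)] Put $\varepsilon=\off(A_0)$ and $\delta=(4+2n\sqrt T)\varepsilon$. Sort the diagonal entries of $A_0$ and cut the list wherever two neighbors differ by more than $\delta$. Each resulting group defines a color $c$, which is given to the indices of its entries. Let $I_c$ be the closed interval spanned by the group, extended by $2\varepsilon$ on each side.
\item[(b)] Compute the weights~\eqref{weights} for this coloring.
\item[(c)] At step $k$, order the columns of the eigenvector matrix $V_k$ so that an index of color $c$ receives an eigenvalue from $I_c$. Set $\widehat U=V_kP_k$, where the admissible $P_k$ minimizes $\Phi(W_{k+1},A_{k+1}-\diag(A_{k+1}))$.
\end{itemize}
The \emph{random rule} omits (b) and draws $P_k$ uniformly from the admissible permutations, with fresh randomness at each step.
\end{Definition}

The weights cost $O(nb)$ operations per step, but they must be computed for the whole stage in advance. The random rule needs neither weights nor scores.

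\begin{Theorem}\label{tm:poly}
Let the block Jacobi method with the weighted rule be applied to a Hermitian matrix $A$ under any cyclic strategy. Then the following assertions hold.
\begin{itemize}
\item[(i)] For all $t\geq0$,
\[
\off^2(A^{(tM)})\leq n\,e^{-t/(12m)}\off^2(A).
\]
In particular, for $0<\tau<1$, the off-norm is at most $\tau\off(A)$ after $\lceil12m\ln(n/\tau^2)\rceil$ sweeps.
\item[(ii)] The sequence $(A^{(k)})$ converges to a diagonal matrix of the eigenvalues of $A$.
\end{itemize}
For the random rule, the bounds in (i) hold in expectation and (ii) holds almost surely.
\end{Theorem}

We first show that the rules are well defined and that different colors hardly interact.

\begin{Lemma}\label{lm:colors}
In a stage with $\varepsilon>0$, the order required in (c) exists at every step, whichever admissible permutations have been used before. A diagonal entry whose index has color $c$ stays in $I_c$ throughout the stage, and
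\[
\sum_{k=0}^{T-1}\eta(V_k)\leq\frac1{2n}.
\]
\end{Lemma}

\begin{proof}
Distinct intervals $I_c$ are more than $\delta-4\varepsilon=2n\sqrt T\varepsilon>\varepsilon$ apart. By Weyl's inequality, the sorted diagonal entries of a Hermitian matrix differ from its sorted eigenvalues by at most its off-norm. Apply this to $A_0$ and to a matrix that is unitarily similar to $A_0$ and has off-norm at most $\varepsilon$. It shows that all diagonal entries of the latter lie in $\bigcup_cI_c$. By~\eqref{drop}, the eigenvalues of every pivot submatrix of the stage therefore lie in $\bigcup_cI_c$.

Suppose that the diagonal entries of $A_k$ lie in the intervals of their colors, as they do for $k=0$. Write the pivot submatrix as $D+E_k$, where $D=\diag(d_r)$ is its diagonal part. Since $\|E_k\|_F\leq\varepsilon$, its eigenvalues can be matched with the $d_r$ so that matched numbers differ by at most $\varepsilon$. Matched numbers then lie in the same interval. So the required order exists. An admissible permutation preserves it, and the induction continues.

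Let $(D+E_k)V_k=V_k\diag(\lambda_s)$. Then $(\lambda_s-d_r)(V_k)_{rs}=(E_kV_k)_{rs}$. If $r$ and $s$ have different colors, then $|\lambda_s-d_r|\geq2n\sqrt T\varepsilon$. Hence
\[
\eta(V_k)\leq\frac{\|E_k\|_F}{2n\sqrt T\varepsilon}.
\]
Relation~\eqref{drop} gives $\sum_k\|E_k\|_F^2\leq\varepsilon^2$, and so $\sum_k\|E_k\|_F\leq\sqrt T\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:poly}]
(i) Consider a stage with $\varepsilon>0$ and put $\Phi_k=\Phi(W_k,A_k-\diag(A_k))$. By Lemma~\ref{lm:mean} and the choice of $P_k$,
\begin{equation}\label{phi}
\Phi_{k+1}\leq\Phi_k+\eta(V_k)\varepsilon^2 .
\end{equation}
By~\eqref{ends} and the choice of $t_0$, we have $\Phi_0\leq n^{-2}\varepsilon^2\leq\varepsilon^2/(2n)$. Together with Lemma~\ref{lm:colors}, this gives
\begin{equation}\label{stage}
\off^2(A_T)=\Phi_T\leq\varepsilon^2/n .
\end{equation}
Since $t_0\leq6(2m-3)\ln n+1\leq12m\ln n$, after $t$ sweeps the squared off-norm has been multiplied by at most
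\[
n^{-\lfloor t/t_0\rfloor}\leq n^{1-t/t_0}\leq n\,e^{-t/(12m)}.
\]

(ii) Let $\varepsilon_s$ be the off-norm after $s$ stages. During the next stage each diagonal entry stays in an interval of length at most
\[
(n-1)\delta+4\varepsilon_s\leq n(4+2n\sqrt T)\varepsilon_s.
\]
By~\eqref{stage}, $\sum_s\varepsilon_s<\infty$. So the diagonal entries form Cauchy sequences, and the off-diagonal part tends to zero.

For the random rule, use the weights only in the analysis. Inequality~\eqref{phi} holds for the expectation of $\Phi_{k+1}$ conditional on everything that precedes the choice of $P_k$. The bound of Lemma~\ref{lm:colors} holds for every outcome. So \eqref{stage} holds in expectation, conditional on the process up to the start of the stage, and (i) follows as before. Moreover, $\mathbb E\,\varepsilon_s\leq n^{-s/2}\off(A)$. Thus $\sum_s\varepsilon_s<\infty$ almost surely, which gives (ii).
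\end{proof}

If the eigenvalues of $A$ are simple, then eventually $\delta+2\varepsilon$ is smaller than the least distance between them. From then on every index has its own color. Both rules then just put each eigenvalue of the pivot submatrix in place of the nearest diagonal entry.

\begin{Corollary}
Consider the element-wise complex Jacobi method with the usual rotations, $|\phi|\leq\pi/4$, under any cyclic strategy. Interchange the two pivot columns of the rotation whenever the weighted rule requires it. Then the method is globally convergent, and it reduces the off-norm by a factor $\tau\in(0,1)$ within $\lceil12n\ln(n/\tau^2)\rceil$ sweeps.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{tm:poly} with the partition $(1,\ldots,1)$.
\end{proof}

\section{An application to normal matrices}\label{sec:normal}

Let $A$ be normal, with Hermitian part $B=(A+A^*)/2$. As in \cite[Section~5]{BeHa24}, we compute the transformations from $B$ and apply them to $A$. Convergence is proved there for generalized serial strategies and simple eigenvalues of $B$.

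\begin{Corollary}
Suppose that distinct eigenvalues of the normal matrix $A$ have distinct real parts. Let the transformations be those of the block Jacobi method for $B$, with guided pivoting or the weighted rule, under any cyclic strategy. Then $(A^{(k)})$ converges to a diagonal matrix.
\end{Corollary}

\begin{proof}
There is a polynomial $\psi$ with $\psi(\operatorname{Re}\lambda)=\lambda$ for all eigenvalues $\lambda$ of $A$. Then $A=\psi(B)$ and $A^{(k)}=\psi(B^{(k)})$. Apply Theorem~\ref{tm:guided} or Theorem~\ref{tm:poly} to $B$.
\end{proof}

\section{The block $J$-Jacobi method with guided pivoting}\label{sec:J}

Let $A$ be positive definite, let $J=\diag(I_\nu,-I_{n-\nu})$, and let $\pi$ refine $(\nu,n-\nu)$. The block $J$-Jacobi method~\cite{HaSiSi14} solves $Ax=\lambda Jx$ by congruences with matrices $U^{(k)}$ that satisfy~\eqref{step} and $(U^{(k)})^*JU^{(k)}=J$. If $J$ has the same sign on both pivot blocks, the step is unitary, and we use Definition~\ref{def:guided}. Otherwise the step is \emph{hyperbolic}, that is, $\widehat U^*\widehat J\widehat U=\widehat J$ with $\widehat J=\diag(I_{n_i},-I_{n_j})$. In a hyperbolic step we only sort the columns within each block. The next result corresponds to \cite[Theorem~7.2 and Corollary~7.3]{BeHa24}. The use of the trace in its proof comes from~\cite{HaSiSi14}.

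\begin{Theorem}
Let $A$ be positive definite. Under any cyclic strategy, the iterates of the block $J$-Jacobi method with guided pivoting converge to a diagonal matrix $\Lambda$. The diagonal of $J\Lambda$ consists of the eigenvalues of the pair $(A,J)$.
\end{Theorem}

\begin{proof}
For a hyperbolic step put $\kappa_k=(\|U_{ij}\|_F^2+\|U_{ji}\|_F^2)^{1/2}$. Let $u_l$ be the columns of $\widehat U$ and $\lambda_l$ the new diagonal entries. From $\widehat U^{-*}=\widehat J\widehat U\widehat J$ and~\eqref{step} we obtain $\tr\widehat A=\sum_l\lambda_l\|u_l\|_2^2$. Here $\|u_l\|_2^2-1$ is twice the squared norm of the part of $u_l$ in $U_{ij}$ or $U_{ji}$. Each $\lambda_l$ has the form $x^*Ax$ with $|x^*Jx|=1$, so $\lambda_l\geq\lambda_{\min}(A)$. The step therefore lowers the trace by at least $2\lambda_{\min}(A)\kappa_k^2$. Unitary steps preserve the trace, which stays positive. Hence $\kappa_k\to0$.

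The relation $U_{ii}^*U_{ii}=I+U_{ji}^*U_{ji}$ and its analogue for $U_{jj}$ show that, in a hyperbolic step,
\[
\sigma_{\min}(U_{ii})\geq1,\qquad\sigma_{\min}(U_{jj})\geq1,\qquad\|\widehat U\|_2\leq1+2\kappa_k .
\]
With $\beta$ and $\gamma$ from Theorem~\ref{tm:guided}, fix $\kappa>0$ so small that $\theta=(1+2\kappa)^M$ satisfies
\[
\theta\leq2,\qquad M\kappa\theta\leq\frac{\beta}{2\sqrt{2M}},\qquad \theta^2-\frac{\beta^2}{4M}<1 .
\]
Consider a sweep so late that all $\kappa_k\leq\kappa$, and let $\varepsilon>0$ be its initial off-norm. Each of its steps satisfies
\[
\off^2(A^{(k+1)})\leq(1+2\kappa)^2\big(\off^2(A^{(k)})-2\|A^{(k)}_{ij}\|_F^2\big),
\]
so the off-norm never exceeds $\theta\varepsilon$. A hyperbolic step with $i=p$, $j\neq q$ replaces the chosen block $A_{pq}$ by $U_{ii}^*A_{pq}+U_{ji}^*A_{jq}$, which lowers its norm by at most $\kappa\theta\varepsilon$. The other hyperbolic steps that affect this block before the step $(p,q)$ are symmetric to this one. Inequality~\eqref{first} still holds in the unitary guided steps. So, until the step $(p,q)$, if $e$ unitary guided steps have been made, then
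\[
\|A^{(k)}_{pq}\|_F\geq\frac{b^{-e}\varepsilon}{\sqrt{2M}}-M\kappa\theta\varepsilon\geq\frac{b^{-e}\varepsilon}{2\sqrt{2M}} .
\]
It follows that the squared off-norm at the end of the sweep is at most $(\theta^2-\beta^2/(4M))\varepsilon^2$. Thus the off-norms have a finite sum. As in the proof of Theorem~\ref{tm:guided}(ii), now with $\|y_l\|_2\leq2\varepsilon$, the unitary steps of the sweep have $\sigma_{\min}(U_{ii})\geq\gamma/4$.

In a hyperbolic step, $\widehat A\widehat U=\widehat J\widehat U\widehat J\diag(\Lambda_{ii},\Lambda_{jj})$, so~\eqref{sylv} and its analogue for $j$ remain valid. By Lemma~\ref{lm:res}, every late step changes the diagonal by at most a fixed multiple of the off-norm. Hence $A^{(k)}$ converges to a diagonal matrix. Finally, each $JA^{(k)}$ is similar to $JA$.
\end{proof}

\section{Conclusion and open problems}

If the eigenvectors of the pivot submatrices are ordered suitably, every cyclic strategy gives a globally convergent block Jacobi method for Hermitian matrices. This can be achieved with UBC transformations. Without the UBC requirement, $O(m\log(n/\tau))$ sweeps reduce the off-norm by a factor $\tau$. The strategy can therefore be selected according to the memory layout or the communication pattern alone.

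Our results for arbitrary cyclic strategies concern the rules defined here, and not the unmodified pivoting of~\cite{Drmac07}. They are worst-case results in exact arithmetic, and we have not tested the rules numerically. We do not know whether the term $\log n$ can be removed, or whether the polynomial bound extends to the $J$-Jacobi method. By Theorem~\ref{tm:minimax}, a bound sublinear in $m$ for all cyclic strategies would have to use more about the transformations than their being unitary.

\begin{thebibliography}{99}

\bibitem{BeHa4p} E. Begovi\'{c} Kova\v{c}, V. Hari: \emph{On the global convergence of the Jacobi method for symmetric matrices of order 4 under parallel strategies}. arXiv:1701.02334 (2017).

\bibitem{BeHa4} E. Begovi\'{c} Kova\v{c}, V. Hari: \emph{Jacobi method for symmetric $4\times4$ matrices converges for every cyclic pivot strategy}. arXiv:1701.02387 (2017).

\bibitem{BeHa24} E. Begovi\'{c} Kova\v{c}, V. Hari: \emph{Convergence of the complex block Jacobi methods under the generalized serial pivot strategies}. arXiv:2401.00533 (2024).

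\bibitem{BrPo75} K. W. Brodlie, M. J. D. Powell: \emph{On the convergence of cyclic Jacobi methods}. IMA J. Appl. Math. 15(3) (1975) 279--287.

\bibitem{DeVe92} J. Demmel, K. Veseli\'{c}: \emph{Jacobi's method is more accurate than QR}. SIAM J. Matrix Anal. Appl. 13(4) (1992) 1204--1245.

\bibitem{DeSh25} I. Detherage, R. Shah: \emph{Matrix factorizations with uniformly random pivoting}. arXiv:2505.02023 (2025).

\bibitem{Drmac07} Z. Drma\v{c}: \emph{A global convergence proof for cyclic Jacobi methods with block rotations}. SIAM J. Matrix Anal. Appl. 31(3) (2009) 1329--1350.

\bibitem{ErSe73} P. Erd\H{o}s, J. L. Selfridge: \emph{On a combinatorial game}. J. Combin. Theory Ser. A 14 (1973) 298--301.

\bibitem{FoHe60} G. E. Forsythe, P. Henrici: \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}. Trans. Amer. Math. Soc. 94 (1960) 1--23.

\bibitem{Hal62} I. Halperin: \emph{The product of projection operators}. Acta Sci. Math. (Szeged) 23 (1962) 96--99.

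\bibitem{Han63} E. R. Hansen: \emph{On cyclic Jacobi methods}. J. Soc. Indust. Appl. Math. 11 (1963) 448--459.

\bibitem{Hari21} V. Hari: \emph{On the global convergence of the block Jacobi method for the positive definite generalized eigenvalue problem}. Calcolo 58:24 (2021).

\bibitem{Hari25} V. Hari: \emph{Global and quadratic convergence of the block Jacobi method for Hermitian matrices under the de Rijk pivot strategy}. Electron. Trans. Numer. Anal. 63 (2025) 83--128.

\bibitem{HaBe17} V. Hari, E. Begovi\'{c} Kova\v{c}: \emph{Convergence of the cyclic and quasi-cyclic block Jacobi methods}. Electron. Trans. Numer. Anal. 46 (2017) 107--147.

\bibitem{HaSiSi14} V. Hari, S. Singer, S. Singer: \emph{Full block $J$-Jacobi method for Hermitian matrices}. Linear Algebra Appl. 444 (2014) 1--27.

\bibitem{Hen58} P. Henrici: \emph{On the speed of convergence of cyclic and quasicyclic Jacobi methods for computing eigenvalues of Hermitian matrices}. J. Soc. Indust. Appl. Math. 6 (1958) 144--162.

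\bibitem{HeZi68} P. Henrici, K. Zimmermann: \emph{An estimate for the norms of certain cyclic Jacobi operators}. Linear Algebra Appl. 1(4) (1968) 489--501.

\bibitem{Masc95} W. F. Mascarenhas: \emph{On the convergence of the Jacobi method for arbitrary orderings}. SIAM J. Matrix Anal. Appl. 16(4) (1995) 1197--1209.

\bibitem{Naz75} L. Nazareth: \emph{On the convergence of the cyclic Jacobi method}. Linear Algebra Appl. 12(2) (1975) 151--164.

\bibitem{Par98} B. N. Parlett: \emph{The Symmetric Eigenvalue Problem}. SIAM, Philadelphia, 1998.

\bibitem{ShSc89} G. Shroff, R. Schreiber: \emph{On the convergence of the cyclic Jacobi method for parallel block orderings}. SIAM J. Matrix Anal. Appl. 10(3) (1989) 326--346.

\bibitem{YamLaKu14} Y. Yamamoto, Z. Lan, S. Kudo: \emph{Convergence analysis of the parallel classical block Jacobi method for the symmetric eigenvalue problem}. JSIAM Lett. 6 (2014) 57--60.

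\end{thebibliography}
\end{document}
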